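# A Short Proof of Mifflin's Stationarity Theorem for Constrained Optimization with Weakly Upper Semismooth Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem on Mifflin's 1977 algorithm for nonsmooth constrained minimization, run with its distance deletion rule (rule I). Suppose that the objective and constraint functions are locally Lipschitz, that both are weakly upper semismooth on the initial feasible level set, and that the objective is bounded below on that set. Then every line search is finite and every accumulation point of the iterates is stationary.

The proof uses neither a norm reduction estimate nor Carathéodory's theorem. It does not need the uniform gradient bound assumed in the original theorem. A short corollary extends the original conclusion, which concerns a subsequence, to the whole sequence of iterates.

## 1. INTRODUCTION

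Consider the problem

$$\text{minimize } f(x) \quad \text{subject to } h(x)\le 0,$$

where $f,h:R^n\to R$ are locally Lipschitz. Mifflin [9] gave an algorithm for it that builds on the methods of Wolfe [10] and Lemaréchal [6]. The algorithm stores generalized gradients, searches opposite to the shortest vector $v$ in their convex hull, and deletes gradients that were computed too far from the current point. The allowed distance is a multiple of a variable $\delta$.

The main result of [9] is its Theorem 5.2, together with Theorem 4.1 and Lemma 5.1, on which it rests. Let $S_0$ be the set of feasible points at which $f$ does not exceed its starting value. The hypotheses are that $f$ is bounded below on $S_0$ and that, on a specified neighborhood of $S_0$, the functions are weakly upper semismooth and the generalized gradients available to the algorithm are uniformly bounded. The conclusions are that the line searches terminate, that $\delta\to0$, and that, under deletion rule I, the iterates at which $|v|<\delta$ have only stationary accumulation points. We prove all of this for the same algorithm and the same range of parameters, without the uniform bound. The separate results of [9] on semiconvex and convex problems are not considered.

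The proof in [9], which is the only one we know for this algorithm, has two main technical parts. The first is an estimate of how much one new gradient reduces $|v|$. Since a deletion can increase $|v|$, the estimate is iterated only after all deletions have been shown to cease. The second is a passage to the limit in convex combinations, using Carathéodory's theorem and the upper semicontinuity of an auxiliary set-valued map.

Short analyses of related methods are given by Kong and Lewis [5], Maleknia and Soleimani-damaneh [7] and, with constraints, Grimmer and Jia [2]. These methods hold the point and the radius fixed while gradients accumulate, and they restart after each move. Their results therefore do not cover Mifflin's algorithm. Their analyses also rest on the norm reduction estimate. A brief derivation of that estimate, as in [5, Lemma 4.2], would shorten one lemma of [9] but would leave the rest of its proof in place.

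We replace each of the two parts by one application of the nearest point inequality (2.2) to individual gradients. If $\delta$ stayed away from zero, the late gradients would form a bounded sequence with pairwise distances bounded away from zero, which is impossible. This argument needs no recursion for $|v|$, no monotonicity of $|v|$, and no information about early gradients. For stationarity we follow just one stored gradient per iteration, so no convex combination has to be taken to the limit.

Several ingredients are known. The observation that new gradients are separated from old ones is classical for a growing bundle at a fixed point; see Hiriart-Urruty and Lemaréchal [3, Chapter IX]. Here it is applied while the point moves, the radius changes and gradients are deleted. Testing a convex hull with one linear functional is the usual separation device. The summation of step lengths and the line search argument come from [9], the latter with its two cases merged. The extension to the whole sequence follows an idea in Kiwiel's analysis of gradient sampling [4].

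Section 2 lists the facts we use and section 3 writes the algorithm as a single loop. Section 4 treats the line search, which is the only place where semismoothness enters. Section 5 proves stationarity.

We write $\langle\cdot,\cdot\rangle$ for the scalar product, $|\cdot|$ for the Euclidean norm and conv for the convex hull.

## 2. DEFINITIONS AND PRELIMINARY RESULTS

### 2a. Generalized Gradients and Semismoothness

For a locally Lipschitz function $F:R^n\to R$, let $\partial F(x)$ be Clarke's generalized gradient. The following basic properties are all that we quote from nonsmooth analysis.

**Proposition 1** [1, Propositions 2.1.2 and 2.1.5]. *Each set $\partial F(x)$ is nonempty, convex and compact. The map $\partial F$ is bounded on bounded sets and has a closed graph.*

**Definition 1** [9]. $F$ is *weakly upper semismooth* at $z$ if, whenever $d\in R^n$, $s_i\downarrow0$ and $g_i\in\partial F(z+s_id)$,

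$$\liminf_{i\to\infty}\,\langle g_i,d\rangle\ \ge\ \limsup_{s\downarrow0}\,[F(z+sd)-F(z)]/s. \tag{2.1}$$

### 2b. Stationarity and Nearest Points

A point $x$ is *feasible* if $h(x)\le0$. At feasible points, Merrill's map [8] is

$$M(x)=\begin{cases}\partial f(x)&\text{if } h(x)<0,\\ \operatorname{conv}(\partial f(x)\cup\partial h(x))&\text{if } h(x)=0.\end{cases}$$

Its values are nonempty, convex and compact. A point $x$ is *stationary* if it is feasible and $0\in M(x)$.

For a nonempty compact set $A\subset R^n$, let $Nr(A)$ be the shortest vector in $\operatorname{conv}(A)$. If $v=Nr(A)$, then

$$\langle g,v\rangle\ge|v|^2\quad\text{for all } g\in A, \tag{2.2}$$

because $|v+s(g-v)|^2$ attains its minimum over $s\in[0,1]$ at $s=0$.

## 3. THE ALGORITHM

As in [9], a subroutine called at $y$ returns some $g\in\partial f(y)$ if $y$ is feasible, and some $g\in\partial h(y)$ otherwise. We call $(y,g)$ a *sample*, of $f$ or of $h$ respectively. For a finite set $G$ of samples, $Nr(G)$ is computed from their gradients $g$.

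The data are a feasible point $x_0$, a nonzero $g_0\in\partial f(x_0)$, and parameters satisfying

$$0<m_2<m_1<1,\qquad 0<\alpha_2<\alpha_1,\qquad q\ge1,\qquad 0<\beta_2\le\beta_1<|g_0|^{1-q}.$$

Put $\theta=\beta_1|g_0|^{q-1}<1$ and $S_0=\{z: f(z)\le f(x_0),\ h(z)\le0\}$.

**Line search.** The input is $x\in S_0$, $d\ne0$ and $\delta>0$. Let $g(t)$ be the gradient returned at $x+td$, and define

$$LT=\{t\ge0: f(x+td)-f(x)\le-m_2t|d|^2,\ h(x+td)\le0\},$$

$$RT=\{t\ge0:\langle g(t),d\rangle\ge-m_1|d|^2\}.$$

Start with $t_L=0$, $t_N=t_R=+\infty$ and any trial value $t>0$, and repeat the following.

1. Assign $t$ to $t_L$ if $t\in LT$, and to $t_N$ if not. If $t\in RT$, assign it also to $t_R$.
2. If $t_R-t_L\le\alpha_2\delta/|d|$, stop and return the samples $(y_L,g_L)=(x+t_Ld,\,g(t_L))$ and $(y_R,g_R)=(x+t_Rd,\,g(t_R))$.
3. Take as the next trial $2t$ if $t_N=+\infty$, and $(t_L+t_N)/2$ otherwise.

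**Main loop.** Let $G_0=\{(x_0,g_0)\}$ and $\delta_0=|g_0|$. Pass $k=0,1,\dots$ computes $v_k=Nr(G_k)$ and takes one of two actions.

- *Reduction*, if $|v_k|<\beta_2\delta_k^q$. Set $\delta_{k+1}=\beta_1\delta_k^q$ and $x_{k+1}=x_k$.
- *Search*, otherwise. Set $\delta_{k+1}=\min(\delta_k,|v_k|)$ and run the line search with $(x,d,\delta)=(x_k,-v_k,\delta_{k+1})$. Set $x_{k+1}=y_L$ and add both returned samples to the stored set.

In either case the pass ends with *deletion rule I*: every stored sample $(y,g)$ with $|x_{k+1}-y|>\alpha_1\delta_{k+1}$ is removed. The remaining samples form $G_{k+1}$.

This is the algorithm of [9], indexed by the computations of $Nr(G)$. Pass 0 is a search along $-g_0$, as it is there, because $\beta_2\delta_0^q<\delta_0=|v_0|$.

By induction, the $\delta_k$ are positive and nonincreasing, and a reduction has $|v_k|<\delta_{k+1}\le\theta\delta_k$. Hence $\delta$ decreases only at passes in

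$$K=\{k:|v_k|<\delta_k\}.$$

The subsequence studied in [9, Theorem 5.2] is $\{x_k\}_{k\in K}$. Each $G_k$ contains a sample at $x_k$, so it is nonempty, and

$$|x_k-y|\le\alpha_1\delta_k\quad\text{for all }(y,g)\in G_k. \tag{3.1}$$

## 4. LINE SEARCH CONVERGENCE

Every trial lies between the current values of $t_L$ and $t_N$. A trial assigned to $t_R$ either becomes $t_L$, which stops the search, or becomes $t_N$. Thus $t_L\le t_R$ throughout. At termination $t_L\in LT$ and $t_R\in RT$, so

$$y_L\in S_0,\qquad m_2|d|\,|y_L-x|\le f(x)-f(y_L), \tag{4.1}$$

$$|y_L-y_R|\le\alpha_2\delta,\qquad \langle g_R,-d\rangle\le m_1|d|^2. \tag{4.2}$$

**Theorem 4.1.** *Let $f$ and $h$ be locally Lipschitz, and weakly upper semismooth at each point of $S_0$. Let $x\in S_0$, $d\neq0$ and $\delta>0$. Then either the line search terminates, or its trial points lie in $S_0$ and $f$ tends to $-\infty$ along them.*

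*Proof:* Suppose the search does not terminate. If $t_N$ stays infinite, then $t$ doubles forever within $LT$, which gives the second alternative.

Otherwise the intervals $[t_L,t_N]$ shrink to a point $\tau$. Since $LT$ is closed, $\tau\in LT$, and so $z=x+\tau d\in S_0$. Since $t_N\notin LT$, we always have $t_N>\tau$, so $t_N$ takes infinitely many values $t_i\downarrow\tau$. Pass to a subsequence on which the samples at $x+t_id$ are all of the same function $F\in\{f,h\}$. Then

$$F(x+t_id)-F(z)>-m_2(t_i-\tau)|d|^2.$$

Indeed, if $F=h$, the left side is positive. If $F=f$, then $x+t_id$ is feasible, so $t_i$ violates the descent inequality in $LT$, while $\tau$ satisfies it.

Now (2.1) gives $\liminf\langle g(t_i),d\rangle\ge-m_2|d|^2>-m_1|d|^2$. For all large $i$, the trial $t_i$ therefore sets $t_R=t_N$. Since $t_N-t_L\to0$, the search stops, a contradiction. □

## 5. CONVERGENCE OF THE ALGORITHM

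In this section we assume only that $f$ and $h$ are locally Lipschitz and that every line search terminates. By (4.1), all iterates lie in $S_0$ and

$$m_2|v_k|\,|x_{k+1}-x_k|\le f(x_k)-f(x_{k+1}) \tag{5.1}$$

for every $k$. At a reduction both sides are zero.

**Lemma 5.1.** *If $\{f(x_k)\}$ is bounded below, then $\delta_k\to0$.*

*Proof:* Suppose $\delta_k\downarrow\bar\delta>0$. A reduction multiplies $\delta$ by at most $\theta<1$, so every sufficiently late pass $k$ is a search, with $|v_k|\ge\delta_{k+1}\ge\bar\delta$. Summing (5.1) then gives $\sum|x_{k+1}-x_k|<\infty$.

Let $(y_k,r_k)$ be the sample $(y_R,g_R)$ returned in such a pass. By (4.2), for all $\ell>k$,

$$|x_\ell-y_k|\le\alpha_2\delta_{k+1}+\sum_{i>k}|x_{i+1}-x_i|. \tag{5.2}$$

As $k\to\infty$, the right side tends to $\alpha_2\bar\delta<\alpha_1\bar\delta$. So there is an $N$ such that, for $k\ge N$, the sample $(y_k,r_k)$ is never deleted.

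For $\ell>k\ge N$ we thus have $\langle r_k,v_\ell\rangle\ge|v_\ell|^2$ by (2.2), and $\langle r_\ell,v_\ell\rangle\le m_1|v_\ell|^2$ by (4.2). Subtracting and using the Cauchy–Schwarz inequality gives

$$|r_k-r_\ell|\ge(1-m_1)|v_\ell|\ge(1-m_1)\bar\delta.$$

Hence $\{r_k\}$ has no convergent subsequence. But $\{x_k\}$ converges, so $\{y_k\}$ is bounded, and $\{r_k\}$ is bounded by Proposition 1. This is a contradiction. □

**Theorem 5.2.** *Suppose $\{f(x_k)\}$ is bounded below. Then*

(a) *$K$ is infinite and $v_k\to0$ along $K$;*

(b) *if $x_k\to\bar x$ and $v_k\to0$ along a common subsequence, then $\bar x$ is stationary.*

*In particular, every accumulation point of $\{x_k\}_{k\in K}$ is stationary.*

*Proof:* Part (a) follows from Lemma 5.1, because $\delta$ decreases only at passes in $K$, and $|v_k|<\delta_k$ at those passes.

In (b), $\bar x$ is feasible by continuity. Let $u=Nr(M(\bar x))$. Since $v_k$ is a convex combination of stored gradients, some sample $(z_k,w_k)\in G_k$ satisfies

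$$\langle w_k,u\rangle\le\langle v_k,u\rangle.$$

By (3.1) and Lemma 5.1, $z_k\to\bar x$ along the subsequence. By Proposition 1 we may refine the subsequence so that these samples are all of the same function $F$ and $w_k\to w\in\partial F(\bar x)$. If $F=h$, then $h(z_k)>0$, which forces $h(\bar x)=0$. In both cases $w\in M(\bar x)$, so (2.2) gives

$$|u|^2\le\langle w,u\rangle\le\lim\,\langle v_k,u\rangle=0.$$

Thus $0=u\in M(\bar x)$. □

This completes the proof of Mifflin's theorem. Indeed, if $f$ and $h$ are weakly upper semismooth on $S_0$ and $f$ is bounded below there, then every line search terminates by Theorem 4.1, and Lemma 5.1 and Theorem 5.2 apply. Accumulation points exist if, for example, $S_0$ is bounded.

The next result goes beyond [9] by removing the restriction to $K$.

**Corollary 5.3.** *Under the assumptions of this section, every accumulation point $\bar x$ of the whole sequence $\{x_k\}$ is stationary.*

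*Proof:* By monotonicity, $f(x_k)\downarrow f(\bar x)$, so Theorem 5.2 applies. If $\bar x$ is not stationary, part (b) gives an $\varepsilon>0$ such that $\max(|x_k-\bar x|,|v_k|)\ge\varepsilon$ for all large $k$. For these $k$, the quantity

$$\phi_k=f(x_k)+m_2\varepsilon\min(|x_k-\bar x|,\varepsilon)$$

is nonincreasing. Indeed, if $|x_k-\bar x|\ge\varepsilon$, neither term can increase. Otherwise $|v_k|\ge\varepsilon$, and by (5.1) the first term falls by at least as much as the second can rise.

A subsequence of $\{\phi_k\}$ tends to $f(\bar x)$, so the whole sequence does. Hence $x_k\to\bar x$. But then $|v_k|\ge\varepsilon$ for all large $k$, contrary to part (a). □

*Remarks:* The proof of Lemma 5.1 uses only that samples within distance $\alpha_1\delta$ are kept. Like its counterpart in [9], the lemma therefore holds for any deletion rule with this property, including rule II of [9].

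A remark in [9] offers a further option for saving storage: a search pass may discard members of $G_k$ that have weight zero in a chosen representation of $v_k$. This affects only the last paragraph of the proof of Lemma 5.1. For this variant we replace that paragraph by the classical norm reduction argument [10, 9, 5], as follows.

The bound (5.2) also holds with $y_L=x_{k+1}$ in place of $y_k$, so only the finitely many samples created before pass $N$ can ever fail the distance test. Hence, for large $k$, both $v_k$ and $r_k$ lie in the convex hull of the gradients in $G_{k+1}$. All stored sample points lie in one bounded set, so their gradients have norms at most some constant $C$. By (4.2), for $0<s\le1$,

$$|v_{k+1}|^2\le|v_k+s(r_k-v_k)|^2\le|v_k|^2-2s(1-m_1)\bar\delta^2+4s^2C^2.$$

For a small fixed $s$, this makes $|v_k|^2$ fall by at least a positive constant at every late pass, which is impossible. The results of this section therefore hold with the storage option as well.
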